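\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The zero-mass limit of heavy ball dynamics\\ on the infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be a real analytic function whose critical points are local minima or of Morse--Bott type. We show that uniformly bounded solutions to
\begin{equation}\label{Pe}\tag{$P_\epsilon$}
\epsilon\ddot x_\epsilon+\gamma\dot x_\epsilon+\nabla f(x_\epsilon)=0,\qquad x_\epsilon(0)=x_0,\quad \dot x_\epsilon(0)=\dot x_0,
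\end{equation}
converge on the whole half-line, as $\epsilon\searrow0$, to a single broken gradient trajectory. This holds for every initial condition, without subsequences and without transversality assumptions. In particular, the point where the ball comes to rest has a limit, and each saddle on the way either retains the ball for all small masses or releases it within time $O(\log(1/\epsilon))$. The statement fails for $C^\infty$ Morse functions. The proof carries Ilyashenko's method for Dulac's problem over to singularly perturbed systems in any dimension.
\end{abstract}

\section{Introduction}

We write $|\cdot|$ for the Euclidean norm on $\R^n$ or $\C^n$, and for the associated operator norm. A critical point $p$ of a real analytic function $f$ is \emph{Morse--Bott} if the critical set is an analytic manifold near $p$ with tangent space $\ker\nabla^2f(p)$. Nondegenerate critical points are examples.

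On bounded time intervals, the solution to \eqref{Pe} tends to the solution to
\begin{equation}\label{P0}\tag{$P_0$}
\gamma\dot x+\nabla f(x)=0,\qquad x(0)=x_0,
\end{equation}
by Attouch, Goudou, and Redont \cite[Theorem 5.1]{AGR}. Hoppensteadt \cite{Hop} obtains uniform convergence on $[0,\infty)$ near asymptotically stable equilibria. For lower bounded $C^{1,1}_{\rm loc}$ functions definable in an o-minimal structure, Josz and Li \cite[Theorem 1]{JL} prove that $x_\epsilon$ is uniformly bounded for small $\epsilon$ whenever all gradient trajectories are bounded. They also give an example where the solution to \eqref{P0} stops at a saddle while $x_\epsilon$ goes on to a minimum.

This raises the question of whether $x_\epsilon$ has a limit at all on the infinite horizon. It is asserted in \cite[Corollary 1]{JL} that $x_\epsilon$ converges uniformly on $[t_0,\infty)$ to one gradient trajectory, possibly with another initial point. That cannot hold as stated: convergence on bounded intervals forces this trajectory to solve \eqref{P0}, which their example rules out. A limit must be allowed to break at saddles. Compactness then provides limits along subsequences, but different masses could leave a saddle by different exits. We prove that they do not.

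\begin{theorem}\label{thm:main}
Let $\gamma>0$ and let $f:\R^n\to\R$ be real analytic, with every critical point either a local minimum or Morse--Bott. Let $(x_0,\dot x_0)$ be such that the solutions to \eqref{Pe} are uniformly bounded on $[0,\infty)$ for small $\epsilon>0$. Let $x^0$ solve \eqref{P0}. There exist $k\ge0$, critical points $p_0,\dots,p_k$, nonconstant solutions $x^1,\dots,x^k:\R\to\R^n$ to $\gamma\dot x+\nabla f(x)=0$, and times $0=t_0(\epsilon)<\dots<t_k(\epsilon)$ such that $x^j(\infty)=p_j$, $x^j(-\infty)=p_{j-1}$, and
\begin{equation}\label{eq:main}
\lim_{\epsilon\searrow0}\ \sup_{t\ge0}\Big|x_\epsilon(t)-x^0(t)-\sum_{j=1}^k\big(x^j(t-t_j(\epsilon))-p_{j-1}\big)\Big|=0 .
\end{equation}
Moreover, $t_j-t_{j-1}\to\infty$ and $t_j/\log(1/\epsilon)$ has a finite limit. In particular, $x_\epsilon(\infty)\to p_k$, and $f(x_\epsilon(\infty))=f(p_k)$ for all small $\epsilon$.
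\end{theorem}

The boundedness assumption holds if $f$ is coercive, and under the hypotheses of \cite[Theorem 1]{JL}. For each fixed mass, $x_\epsilon(\infty)$ exists and is critical by \cite{HJ,BBJ}. The proof also gives a finiteness theorem for the gradient flow itself.

\begin{theorem}\label{thm:arc}
Let $f$ be as in Theorem \ref{thm:main} and let $\zeta:[0,1]\to\R^n$ be analytic up to the endpoints. Suppose that the gradient trajectories $x_\epsilon$ with $x_\epsilon(0)=\zeta(\epsilon)$ are uniformly bounded. Then they satisfy the conclusion of Theorem \ref{thm:main} with $x_0=\zeta(0)$. Consequently, $f(x_\epsilon(\infty))$ changes only finitely many times on $[0,1]$.
\end{theorem}

Thus an analytic arc cannot meet a basin of a coercive analytic Morse function in infinitely many components. The non-oscillation theorems of Ding \cite{Ding} and of Do, Jentzen, and Kuckuck \cite{DJK} concern one trajectory as $t\to\infty$, whereas the oscillations excluded here are in a parameter. Broken limits of gradient trajectories with vanishing initialization have been obtained for particular models or under genericity assumptions \cite{LLL,PF}.

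Our model is Ilyashenko's proof that limit cycles do not accumulate on a planar polycycle with hyperbolic vertices \cite{Il84,IY}. There, transition maps have asymptotic expansions and extend to complex domains so large that a zero expansion forces a zero function. We use variants of the fields of germs built on this idea in \cite{Sp,GKS}. The main obstacle is that $\epsilon$ is a singular parameter, so $x_\epsilon$ is not available on such domains. We apply the Phragm\'en--Lindel\"of principle to approximations of order comparable to $1/\epsilon$, and then a second uniqueness theorem to $x_\epsilon$ on a much smaller domain. We leave open the case of degenerate saddles, whose planar counterpart is the hard part of Dulac's problem \cite{Ec,Il91}, and that of definable functions which are not analytic.

Section \ref{sec:ex} gives two examples. Section \ref{sec:lem} collects the lemmas used in Section \ref{sec:proof} to prove both theorems. Section \ref{sec:app} treats matrix factorization.

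\section{Examples}\label{sec:ex}

The example of \cite[Section 2]{JL} is $f(x,y)=(xy-1)^2$, with position $(a,-a)$ and velocity $(b,b)$, where $a,b>0$. There $x^0$ tends to the nondegenerate saddle at the origin, while the ball ends on the hyperbola $xy=1$. Theorem \ref{thm:main} therefore holds with $k=1$, and $x^1$ runs along the diagonal from the origin to the hyperbola.

We next show that analyticity cannot be replaced by smoothness. Let $\gamma=1$ and
\[
f(x,y)=\tfrac12x^2+\tfrac14(y^2-1)^2-y\,g(x),
\]
and start at the origin with velocity $(1,0)$. If $g=0$, the solution is $(\bar x_\epsilon(t),0)$ with $0<\max\bar x_\epsilon\le\sqrt\epsilon$. Choose $\epsilon_k\searrow0$ such that these maxima $m_k$ decrease strictly. Let $b_k\ge0$ be smooth, positive at $m_k$, and supported in disjoint compact subintervals of $(0,\infty)$. Put $g_0=0$ and $g_k=g_{k-1}+(-1)^k\delta_kb_k$.

When $\delta_k=0$, the ball of mass $\epsilon_k$ avoids the support of $g_k$ and tends to the saddle. The derivative $\hat y$ of its second coordinate with respect to $\delta_k$ solves $\epsilon_k\ddot{\hat y}+\dot{\hat y}-\hat y=(-1)^kb_k(\bar x_{\epsilon_k})$ with zero initial data. The coefficient of its growing mode $e^{\lambda t}$ is a positive multiple of $(-1)^k\int_0^\infty e^{-\lambda t}b_k(\bar x_{\epsilon_k})\,dt$. For small $\delta_k>0$, the ball therefore follows the branch of the unstable manifold that ends at the minimum $(0,(-1)^k)$. Convergence to this nondegenerate minimum persists under $C^2$ small changes of $g$. If $\delta_k$ decreases fast enough, then $g=\lim g_k$ gives a coercive $C^\infty$ Morse function for which the ball of mass $\epsilon_k$ ends at $(0,(-1)^k)$ for every $k$.

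\section{Preliminary lemmas}\label{sec:lem}

Dividing \eqref{Pe} by $\gamma$, we assume that $\gamma=1$. The letters $C,\eta$ denote positive constants that may change from line to line. We write $g\asymp h$ if $g/h$ stays between two positive constants, and $g\sim h$ if $g/h\to1$. Set
\[
w=1/\epsilon,\qquad \xi=\log w,\qquad H=\nabla^2f .
\]
With $s=\dot x+\nabla f(x)$, the equation becomes
\begin{equation}\label{eq:sys}
\dot x=s-\nabla f(x),\qquad \dot s=-ws+H(x)(s-\nabla f(x)).
\end{equation}
Let $Q\subset\R^n$ be a closed ball containing the trajectories, and $Q_\rho$ its $\rho$-neighborhood in $\C^n$. Fix $\rho>0$ such that $f$ is holomorphic on $Q_{6\rho}$. We will solve \eqref{eq:sys} for complex $\epsilon$ along polygonal paths in complex time. Suppose that every edge $T\in\C$ satisfies $\Re(wT)\ge\beta|T|$ with $\beta$ large. As long as $x\in Q_\rho$, we have at arc length $\ell$
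\begin{equation}\label{eq:s}
|s|\le|s(0)|e^{-\beta\ell/2}+C/\beta .
\end{equation}
For real $\epsilon$, the velocity is thus uniformly bounded, and $s=O(\epsilon)$ for $t\ge1$.

\subsection{Estimates on trajectories}

Lemma \ref{lem:length} is a local version of the length formula in \cite[Lemma 3]{JL}.

\begin{lemma}\label{lem:length}
Every critical point $p$ has a neighborhood $U$ and an exponent $\alpha>0$ with the following property. If $\epsilon>0$ is small and $x_\epsilon([t,t'])\subset U$, then $f(x_\epsilon(t'))\le f(x_\epsilon(t))+C\epsilon$ and
\[
\int_t^{t'}|\dot x_\epsilon|\le C\big(|f(x_\epsilon(t))-f(p)|+|f(x_\epsilon(t'))-f(p)|+\epsilon\big)^\alpha .
\]
\end{lemma}
\begin{proof}
Let $E=f(x+\epsilon\dot x)+\frac\epsilon2|\dot x|^2-f(p)=f(x)-f(p)+O(\epsilon)$. Then
\[
\dot E=-\langle\nabla f(x+\epsilon\dot x),\nabla f(x)\rangle-|\dot x|^2-\langle\dot x,\nabla f(x)\rangle\le-\tfrac14\big(|\dot x|^2+|\nabla f(x)|^2\big).
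\]
The \L ojasiewicz inequality \cite{Loj} gives $|E|^{1-\alpha}\le C(|\dot x|+|\nabla f(x)|)$ near $p$ for some $\alpha\in(0,1/2]$. Hence $|\dot x|\le-C\frac{d}{dt}(\operatorname{sgn}(E)|E|^\alpha)$ when $E\ne0$. Since $E$ is strictly decreasing along nonconstant solutions, integration gives the result.
\end{proof}

Lemma \ref{lem:avg} separates slow and fast variables with exponential accuracy, as in \cite{Ne,RS}. Let $D(r)=Q_r\times\{|s|<|s(0)|+1+r\}$.

\begin{lemma}\label{lem:avg}
There exist $\delta>0$ and maps $\pi_N(x,s,\epsilon)$ and $X_N(x,\epsilon)$ into $\C^n$, holomorphic for $(x,s)\in D(2\rho)$ and $|\epsilon|<\delta/N$ and real at real points, such that, uniformly in $N\ge1$,
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $\pi_N=x+O(\epsilon)$ and $X_N=-(I+O(\epsilon))\nabla f$;
\item $|\pi_N-\pi_M|+|X_N-X_M|\le C_M|\epsilon|^M$ for $N\ge M$;
\item $|\frac d{dt}\pi_N-X_N(\pi_N)|\le C(N|\epsilon|/2\delta)^N$ along solutions to \eqref{eq:sys} in $D(\rho)$.
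\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation along \eqref{eq:sys} is $-w\,s\cdot\partial_s+Y$, where the vector field $Y$ is independent of $\epsilon$. On functions vanishing at $s=0$, the operator $\mathcal Ig=\int_0^1g(x,\theta s)\,d\theta/\theta$ inverts $s\cdot\partial_s$. It has norm at most $1$ by the Schwarz lemma. Define $\pi_0=x$ and
\[
X_j=(Y\pi_j)|_{s=0},\qquad \pi_{j+1}=x+\epsilon\,\mathcal I(Y\pi_j-X_j\circ\pi_j).
\]
This makes sense because $\pi_j|_{s=0}=x$.

Fix $N$ and let $\|\cdot\|_j$ be the supremum on $D(5\rho-j\rho/N)$. Let $C_0$ bound $Y$, and suppose that $\|\pi_j-x\|_j\le4C_0|\epsilon|$. For $\delta$ small, Cauchy's inequality bounds $\|Y\pi_j\|_{j+1/3}$ and $\|X_j\|_{j+1/3}$ by $2C_0$, and $\|DX_j\|_{j+2/3}$ by $CN$. Also $\|\pi_j-x\|_j\le\rho/3N$. Hence $\|\pi_{j+1}-x\|_{j+1}\le4C_0|\epsilon|$, and
\[
\|\pi_{j+1}-\pi_j\|_{j+1}\le CN|\epsilon|\,\|\pi_j-\pi_{j-1}\|_j,\qquad 1\le j\le N .
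\]
After decreasing $\delta$, the difference $\pi_{N+1}-\pi_N$ and its first derivatives are at most $C|\epsilon|(N|\epsilon|/2\delta)^N$ on $D(2\rho)$. Summing gives (ii). The defect in (iii) equals $w\,s\cdot\partial_s(\pi_{N+1}-\pi_N)$. Finally, (i) follows from $Y|_{s=0}=(-\nabla f,-H\nabla f)$.
\end{proof}

Let $z_N$ solve $\dot z_N=X_N(z_N,\epsilon)$ with $z_N(0)=\pi_N(x_0,s(0),\epsilon)$. Let $L_0\ge1$ bound $H$ and all $D_xX_N$ on $Q_\rho$. For fixed $N$ and real $\epsilon\searrow0$, Gr\"onwall's lemma yields
\begin{equation}\label{eq:track}
z_N(t)=x_\epsilon(t)+O(\epsilon),\qquad 0\le t\le(N-1)\xi/L_0 .
\end{equation}

We call a solution along a path \emph{$B$-stable} if the path has length at most $B$ and the linearized flow between any two of its points has norm at most $B$.

\begin{lemma}\label{lem:pert}
Let $z$ be a $B$-stable solution of a bounded holomorphic vector field $Z$, at positive distance from the boundary of its domain. Let $B$ be large in terms of this bound and this distance, and let $d\le B^{-5}$. Any curve $\tilde z$ along the same path with $|\tilde z(0)-z(0)|\le d$ and $|\dot{\tilde z}-Z(\tilde z)|\le d$ stays within $3B^2d$ of $z$. If $\tilde z$ is a solution of a holomorphic field $\tilde Z$ with $|\tilde Z-Z|\le d$, then it exists along the whole path and is $2B$-stable.
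\end{lemma}
\begin{proof}
As long as $|\tilde z-z|\le3B^2d$, variation of constants gives $|\tilde z-z|\le Bd+B^2(d+CB^4d^2)<3B^2d$. The coefficients of the two linearized equations then differ by $O(B^{-3})$. Variation of constants gives the last claim too.
\end{proof}

By a \emph{saddle} we mean a Morse--Bott point $p\in Q$ that is not a local minimum. Let $E_c,E_s,E_u$ be the kernel, the positive subspace, and the negative subspace of $H(p)$, complexified when needed. Let $3a$ be the least modulus of a nonzero eigenvalue. We parametrize the critical manifold by $\chi(c)=p+c+O(|c|^2)$ with $c\in E_c$. Lemma \ref{lem:G} provides equations for its stable manifolds.

\begin{lemma}\label{lem:G}
For each saddle $p$ there are $\epsilon_0>0$ and $0<\rho_2<\rho_1<\rho$ with the following property. Consider, in real time and with complex $|x(0)-p|<\rho_2$, either the equation $\dot x=X_N(x,\epsilon)$ with $|\epsilon|<\min\{\epsilon_0,\delta/N\}$, or the system \eqref{eq:sys} with $\Re w>1/\epsilon_0$ and $|s(0)|<\epsilon_0$. There is a holomorphic function $G$ of $\epsilon$ and the initial condition, with values in $E_u$, such that
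\begin{enumerate}[label=\rm(\roman*),nosep]
\item if $x(0)$ is replaced by $x(0)-G$, then $|x(t)-p|<\rho_1/2$ for all $t\ge0$;
\item if the original solution satisfies $|x(t)-p|<\rho_1$ on $[0,S]$, then $|G|\le e^{-aS}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both systems read $\dot x+\nabla f(x)=\mathcal P[x]$. In the second one, $\mathcal P[x]$ is the solution $s$ to the linear equation in \eqref{eq:sys}. Let $\mathcal E$ be the space of continuous curves with finite norm $\sup_{t\ge0}e^{at}|v(t)|$. We seek $x=\chi(c)+v$ with $v,\dot v\in\mathcal E$. On a fixed ball of pairs $(c,v)$, the map $\mathcal P$ is holomorphic into $\mathcal E$ and has size $O(\epsilon_0)$. Its derivative is therefore $O(\epsilon_0)$ on a smaller ball.

Let $\Pi$ project onto $E_c\oplus E_s$. The map $(c,v)\mapsto(\dot v+\nabla f(x),\Pi(x(0)-p))$ has an invertible derivative at $0$. Indeed, one integrates the $E_s$ component from $0$ and the other two from $\infty$, and then solves for $c$. The contraction principle gives a solution $\hat x$ near $p$ with $\Pi\hat x(0)=\Pi x(0)$, depending holomorphically on the data. Set $G=x(0)-\hat x(0)$. Then (i) holds when $\rho_2$ and $\epsilon_0$ are small relative to $\rho_1$.

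For (ii), let $\Delta=x-\hat x$ and $\Delta_u=\Delta-\Pi\Delta$. If $\rho_1$ and $\epsilon_0$ are small, then $|\dot\Delta+H(p)\Delta|\le\frac a2\sup_{[0,t]}|\Delta|$. By continuity, the inequalities $|\Pi\Delta|\le|\Delta_u|$ and $\frac d{dt}|\Delta_u|\ge a|\Delta_u|$ persist on $[0,S]$. Thus $|G|e^{aS}\le2\rho_1\le1$.
\end{proof}

\subsection{Fields of germs}

Let $\log_k$ be the $k$-fold logarithm and
\[
\omega_k(r)=-r\frac{d}{dr}\frac1{\log_kr}=\frac1{\log r\cdots\log_{k-1}r\,(\log_kr)^2}.
\]
Note that $\omega_k=o(\omega_{k+1})$. A \emph{standard domain} is a set
\[
\Omega_{k,R}=\{\tau\in\C:|\tau|>R,\ |\arg\tau|<\pi/2-\omega_k(|\tau|)\}
\]
with $k\ge1$ and $R$ large. Asymptotic statements on it refer to $|\tau|\to\infty$. For instance, $\sqrt{|\tau|}=o(\Re\tau)$. Any finite intersection of standard domains contains another one.

\begin{lemma}\label{lem:PL}
Every standard domain contains a domain $\mathcal D$, invariant under positive real translations, that carries a function $\psi>0$ with the following properties. There is a standard domain in $\mathcal D$ on which $\psi\sim\Re\tau$. If $F$ is holomorphic on $\mathcal D$, $|F|\le1$, and $F(\tau)=O(e^{-\nu\tau})$ on the real axis with $\nu\ge0$, then $|F|\le e^{-\nu\psi}$ on $\mathcal D$. In particular, $F=0$ if this decay holds for all $\nu$.
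\end{lemma}
\begin{proof}
Given $\Omega_{k,R}$, let $\phi(\tau)=\tau-\tau/\log_k\tau$. For $|\theta|\le3\pi/4$ and $r\to\infty$ we have $\phi'(re^{\mathrm i\theta})\to1$ and $\arg\phi(re^{\mathrm i\theta})=\theta(1+\omega_k(r)(1+o(1)))$. For large $R'$, the map $\phi$ thus sends a domain $\mathcal D\subset\Omega_{k,R}$ conformally onto the half-plane $\Re\phi>R'$. This domain is invariant since $\Re\phi'>0$. Also $\psi:=\Re\phi-R'\sim\Re\tau$ on $\Omega_{k+1,R''}$.

As a function of $\phi$, the product $Fe^{\nu(\phi-R')}$ has exponential type, is bounded on the real axis, and has boundary values at most $1$. The Phragm\'en--Lindel\"of principle, applied in two quadrants and then in the half-plane, bounds it by $1$.
\end{proof}

We now consider real germs as $\xi\to+\infty$. A \emph{tower} is a list of germs $\tau_1,\dots,\tau_r=\xi$, called scales, such that $\tau_1=\log_k\xi$ for some $k\ge0$ and $\tau_{j-1}=o(\tau_j)$. We put $K_0=\R$ and let $K_j$ consist of the germs $g$ such that
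\begin{enumerate}[label=(\Alph*),nosep]
\item as a function of $\tau_j$, the germ $g$ extends holomorphically to a standard domain, where $|g|\le e^{C\Re\tau_j}$;
\item for every $\nu$ there is a finite sum $P=\sum b_\mu e^{-\mu\tau_j}$, with $\mu\in\R$ and $b_\mu\in K_{j-1}$, such that $g-P=O(e^{-\nu\tau_j})$ on the real axis.
\end{enumerate}
We require of a tower that for each $j\ge2$ there be $i<j$ with
\begin{equation}\label{eq:tower}
\tau_j\in K_i\qquad\text{and}\qquad\log\tau_j\asymp\tau_i .
\end{equation}
We write $K=K_r$. Note that $\epsilon=e^{-\xi}\in K$. Recall that a Hardy field is a field of germs closed under differentiation. Its elements have limits in $[-\infty,\infty]$, so that l'H\^opital's rule always applies, and it is contained in a Hardy field closed under logarithms \cite{Ro}.

\begin{lemma}\label{lem:field}
In every tower, the following hold, with standard domains taken in the variable $\tau_j$.
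\begin{enumerate}[label=\rm(\roman*),nosep]
\item If $j\ge2$, then $\tau_{j-1}$ maps some standard domain holomorphically into any prescribed one, with $\Re\tau_{j-1}\to\infty$ and $\Re\tau_{j-1}=o(\Re\tau_j)$.
\item Each nonzero $g\in K_j$ satisfies $g\sim b\exp(a_1\tau_1+\dots+a_j\tau_j)$ on a standard domain, with real constants $b\neq0$ and $a_i$. In particular, a bounded $g$ has a limit on a standard domain.
\item If $g\in K_j$ and $|g|\le e^{o(\tau_j)}$, then $g=\bar g+O(e^{-\eta\tau_j})$ for some $\bar g\in K_{j-1}$.
\item $K_j$ is a real closed field. It contains $F(g)$ whenever $g\in K_j^d$ is bounded and $F$ is real analytic near $\lim g$.
\item $K_j$ is closed under $d/d\tau_j$. If $h\in K_j$ is positive and bounded and $\int^\infty h\,d\tau_j=\infty$, then $h(\tau_j+\zeta)\sim h(\tau_j)$ uniformly for bounded $\zeta\in\C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$.

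(i) Put $\tau=\tau_j$, $\sigma=\tau_{j-1}$, and $\lambda=\log\tau$, and take $i$ from \eqref{eq:tower}. The derivative $d\lambda/d\tau_i$ lies in $K_i$, so it has a finite positive limit on a standard domain in $\tau_i$. Hence $\tau$ can serve as a variable. Moreover, $\tau_i$ is holomorphic in $\lambda+\mathrm i\theta$ for $|\theta|\le\pi/2$ and large $\lambda$, and differs from its value at $\lambda$ by $O(1)$. This settles $j=2$.

If $j\ge3$, then $\sigma\in K_i$ by \eqref{eq:tower}. The germ $h=d\log(\tau/\sigma)/d\lambda\in K_i$ satisfies $0<h<1$ and is not integrable. By (v),
\[
\log\sigma(\lambda+\mathrm i\theta)=\log\sigma(\lambda)+\mathrm i\theta\big(1-h(\lambda)(1+o(1))\big).
\]
In particular $|\arg\sigma|\le\pi/2-h$. On the real axis $\omega_k(\tau)=o(h)$ for every $k$, because $\omega_k(\tau)\,d\lambda$ is integrable. Then also $\omega_k(\sigma)=o(h)$, since either $h$ has a positive limit or $\log\sigma\sim\log\tau$. This proves the mapping property.

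By (ii), $\sigma/\tau=o(1/\log_k\tau)$ for large $k$. Differentiating gives $h\sigma/\tau=o(\omega_k(\tau))$. On $\Omega_{k,R}$ we obtain
\[
\frac{\Re\sigma}{\Re\tau}\le C\,\frac{\sigma(\lambda)}{e^\lambda}\Big(1+\frac{h(\lambda)}{\pi/2-|\theta|}\Big)\longrightarrow0 .
\]

(ii), (iii) By (i) and induction, each nonzero $b\in K_{j-1}$ extends to a standard domain with $\log|b|=o(\Re\tau_j)$. Thus $K_j$ is a ring containing $K_{j-1}$. Applying Lemma \ref{lem:PL} to $(g-P)e^{-C\tau_j}$ turns (B) into
\begin{equation}\label{eq:cplx}
|g-P|\le e^{-(\nu-1)\Re\tau_j}\quad\text{on a standard domain.}
\end{equation}
The same lemma shows that a nonzero $g$ cannot be $O(e^{-\nu\tau_j})$ for all $\nu$. For large $\nu$, the leading term of $P$ therefore dominates its other terms and the remainder by a factor $e^{\eta\Re\tau_j}$. Both claims follow.

(iv) By (ii), $F(g)$ satisfies (A). Taylor's formula at $\bar g$ gives (B), as its coefficients lie in $K_{j-1}$ by induction. Together with (ii), this provides inverses. The valuation ring of bounded germs has residue field $\R$ and value group $\R^j$. It is Henselian by the analytic implicit function theorem. Hence $K_j$ is real closed.

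(v) Since $\tau_j\in K_{j-1}$ for $j\ge2$, the field $K_{j-1}$ is closed under $d/d\tau_j$. Cauchy's inequality on unit discs allows us to differentiate (A) and \eqref{eq:cplx}. Finally, $h'/h\in K_j$ must tend to $0$ on the real axis, hence on a standard domain.
\end{proof}

By (ii), an unbounded element of $K$ eventually exceeds some $\log_k\xi$ in modulus. By repeated use of (iii), any $g\in K$ with $g=O(e^{C\tau_j})$ has a \emph{truncation} $\bar g\in K_j$ with $g-\bar g=O(e^{-\eta\tau_{j+1}})$, where $\bar g=g$ if $j=r$. Adding scales to a tower can only enlarge the field attached to a given scale. We will do so finitely many times, keeping the names of the fields.

\begin{lemma}\label{lem:closure}
\begin{enumerate}[label=\rm(\roman*),nosep]
\item If $0<g\in K$, then $\log g\in K$ after an enlargement.
\item If $g\in K_j$ and $g=O(\tau_j)$, then after an enlargement $g$ is a real linear combination of scales plus a bounded element of $K_j$. In particular, $e^g\in K_j$.
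\item Let $P(v)=\sum b_\alpha v^\alpha$, where the $b_\alpha\in K_j$ are holomorphic and uniformly bounded on one standard domain in $\tau_j$. If $v\in K^d$ and $v=O(e^{-\eta\tau_j})$, then $P(v)\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Add $\log\tau_1$ as the lowest scale. All former scales now lie in $K$, and Lemma \ref{lem:field}(ii), (iv) apply.

(ii) As long as $|g|\asymp\tau_i$ for some $i$, subtract $(\lim g/\tau_i)\tau_i$. Here $i\ge2$, because unbounded elements exceed $e^{\eta\tau_1}$. If the final remainder $g$ is unbounded, then $\log|g|\asymp\tau_i$ for some $i$. Insert the truncation of $|g|$ to $K_i$ as a new scale. It satisfies \eqref{eq:tower}.

(iii) Let $\bar v\in K_j^d$ be the truncation of $v$. It tends to $0$ on a standard domain, so the Taylor coefficients of $u\mapsto P(\bar v+u/2)$ are uniformly bounded on such a domain. They satisfy (B), since $\bar v=O(e^{-\eta\tau_j})$ and we may cut off the series defining them. Hence they lie in $K_j$. This finishes the case $j=r$. Otherwise, Lemma \ref{lem:field}(i) lets us repeat the argument at level $j+1$ with $u=2(v-\bar v)$.
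\end{proof}

\subsection{Sinks and exit times}

Lemma \ref{lem:PD} is a form of the Poincar\'e--Dulac theorem \cite{IY} with parameters.

\begin{lemma}\label{lem:PD}
Let $\dot y=A(c)y+O(|y|^2)$ be real analytic near $(0,c_0)$, where $A(c_0)$ has real negative eigenvalues. There exist an analytic map $V(y,c)$, with $V(0,c)=0$ and $D_yV(0,c_0)$ injective, and an analytic matrix $M(c)$, whose eigenvalues are nonempty sums of eigenvalues of $A(c)$, such that $\dot V=M(c)V$ near $(0,c_0)$. In particular, $y$ is an analytic function of $(V,c)$.
\end{lemma}
\begin{proof}
Let $m(y)$ list the monomials of degrees $1,\dots,d$. Then $\dot m=M(c)m+O(|y|^{d+1})$, where $M$ is block triangular and has the stated eigenvalues. Let the spectrum of $A(c_0)$ lie in $(-\beta,-\alpha)$ with $\alpha>0$, and take $d\alpha>\beta+1$. Choose $\beta'\in(\beta,\beta+1)$ such that $-\beta'$ is not an eigenvalue of $M(c_0)$. Let $\Pi(c)$ be the spectral projector for the real parts above $-\beta'$. The limit $V=\lim_{t\to\infty}e^{-tM}\Pi m(y(t))$ is uniform on a complex neighborhood of $(0,c_0)$. It satisfies $\dot V=MV$ and $V=\Pi m+O(|y|^{d+1})$. The range of $Dm(0)$ is invariant under $M$, which acts on it as $A$. It is therefore fixed by $\Pi$, so $D_yV(0,c_0)$ is injective.
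\end{proof}

If a matrix $M$ and its eigenvalues $\mu_i$ lie over one of our fields, and this field contains $T$ and all $e^{\mu_iT}$, then it contains the entries of $e^{TM}$, by the Jordan form.

\begin{lemma}\label{lem:exit}
Let $M\in K^{d\times d}$ be bounded, with eigenvalues in $K$ that have positive limits. Let $0\ne V\in K^d$ tend to $0$. After an enlargement, there is $T\in K$ with $|e^{TM}V|\asymp1$.
\end{lemma}
\begin{proof}
Let $M_\infty=\lim M$. In a Euclidean norm adapted to $M_\infty$, the derivative of $g(t)=\log|e^{tM}V|$ lies between two positive constants. Let $T^*=O(\xi)$ be the zero of $g$. If $t\in K$ is $O(\xi)$, then $g(t)\in K$ after an enlargement. Hence for each $t\in K$,
\begin{equation}\label{eq:alt}
t-T^*=O(1)\qquad\text{or}\qquad|t-T^*|\ge\log_k\xi\ \text{ for some }k .
\end{equation}

We first construct $t_i\in K$ with $t_i-T^*=O(\log_i\xi)$, starting from $t_0=0$. Given $t_i$, we subtract a multiple of $\log_i\xi$ to ensure that $t_i\le T^*$. Order the eigenvalues as $\mu_1\le\dots\le\mu_d$, and put $V_k=\prod_{l<k}(M-\mu_l)e^{t_iM}V$. For $t\ge0$, Newton's interpolation formula gives
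\[
|e^{tM}V_1|\le C(1+t)^d\max_ke^{\mu_kt}|V_k| .
\]
The vector $e^{tM}V_k$ is annihilated by $\prod_{l\ge k}(M-\mu_l)$ and has norm at most $C|e^{tM}V_1|$. Applying the same formula for $e^{-tM}$ to it gives $|V_k|\le C(1+t)^de^{-\mu_kt}|e^{tM}V_1|$. Taking $t=T^*-t_i$ shows that $t_{i+1}=t_i+\min_{V_k\ne0}\mu_k^{-1}\log(1/|V_k|)$ is as required.

Now fix $i$ so large that $|M-M_\infty|e^{C\log_i\xi}\to0$ for every $C$. Using coordinates in a Jordan basis of $M_\infty$, we get
\[
1\asymp|e^{(T^*-t_i)M_\infty}e^{t_iM}V|\asymp\max_le^{\nu_l(T^*-t_i)}|P_l(T^*)|,
\]
with real numbers $\nu_l>0$ and nonzero polynomials $P_l$ over $K$. Their roots have real parts in $K$. If one of these real parts is $T^*+O(1)$, we are done. Otherwise \eqref{eq:alt} shows that $P_l(T^*)\sim P_l(t_j)$ for a large fixed $j$. Then $T=t_i+\min_l\nu_l^{-1}\log(1/|P_l(t_j)|)$ equals $T^*+O(1)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:arc}}\label{sec:proof}

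We follow $x_\epsilon$ through finitely many steps whose durations lie in $K$, starting with the tower that consists of $\xi$ alone.

\subsection{Reachable times}

Let $p$ be a saddle. By the analytic stable manifold theorem with parameters, the strong stable and unstable manifolds of $\chi(c)$ for the gradient flow have analytic parametrizations $\chi^s(c,y)$ and $\chi^u(c,u)$, where $y\in E_s$ and $u\in E_u$. We use $\chi^s(c,y)+\chi^u(c,u)-\chi(c)$ as a chart, tangent to the identity. The sets $W^s=\{u=0\}$ and $W^u=\{y=0\}$ are invariant, and $c$ is constant along gradient trajectories in them. Fix a small closed box $U$ in this chart, on which Lemma \ref{lem:length} applies. For $t\ge1$, the coordinates of $x_\epsilon$ in $U$ satisfy
\begin{equation}\label{eq:box}
\begin{gathered}
|\dot c|\le C(|y||u|+\epsilon),\qquad \tfrac d{dt}|y|\le-2a|y|+C\epsilon,\\
2a|u|-C\epsilon\le\tfrac d{dt}|u|\le L(|u|+\epsilon),
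\end{gathered}
\end{equation}
where we take $L\ge L_0+1$. Put $\kappa=7L$.

We declare the time $0$ \emph{reachable}. If $t$ is reachable, then so is $t+T$, in one more step, provided that $T$ is a positive constant or that the following hold at some saddle:
\begin{enumerate}[label=(S\arabic*),nosep]
\item $T\in K_j$ and $T\asymp\tau_j$ for some $j$;
\item there is a gradient trajectory $\bar x:[0,T]\to U$, depending on $\xi$, with $\bar x(0)\in K^n\cap W^s$ or $\bar x(T)\in K^n\cap W^u$;
\item $|x_\epsilon(t)-\bar x(0)|+\epsilon=O(e^{-\kappa T})$.
\end{enumerate}
Every $T\in K$ with $T\to\infty$ and $T=O(\xi)$ satisfies (S1) after an enlargement and a truncation, which changes it by $o(1)$. Reachable times are $O(\xi)$, so \eqref{eq:track} applies to them for all large $N$.

\begin{lemma}\label{lem:step}
Let $t$ be reachable in $m$ steps. In a suitable tower, $z_N(t)\in K^n$ for all large $N$. Moreover, there is a polygonal path from $0$ to $t$, independent of $N$, whose edges are positive elements of $K$ that are bounded away from $0$ and $O(\xi)$, with the following property. For each large $N$ and for $\xi$ in a standard domain, $z_N$ continues along this path, stays in $Q_{\rho/2}$, and is $|\epsilon|^{-m}$-stable.
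\end{lemma}

In particular, $x_\epsilon(t)$ lies in $K^n$ up to $O(\epsilon)$, and therefore has a limit.

\begin{proof}
We use induction on $m$. Constant steps are covered by Lemma \ref{lem:field}(ii), (iv). Consider a step of the second kind, first with $\bar x(0)\in W^s$. Let $\Phi$ be the flow of $Z(x,\epsilon)=(X_N(x,\epsilon),0)$ on $\C^{n+1}$, so that $\bar z=(\bar x,0)$ is a solution. Truncating the coordinates $(c,y)$ of $\bar x(0)$ to $K_j$ preserves (S3). As $K_j$ is real closed, $H(\chi(c))$ is diagonalized by an orthogonal matrix over $K_j$, with eigenvalues $\mu_i\in K_j$. This matrix and its inverse are bounded on a standard domain. Enlarge the tower so that $e^T$ and all $e^{\mu_iT}$ lie in $K_j$. None of this depends on $N$.

\emph{The Taylor coefficients of $\Phi_T$ at $\bar z(0)$ lie in $K_j$.} Write $\Phi_t(\bar z(0)+v)=\bar z(t)+\sum_{|\alpha|\ge1}e^{|\alpha|Lt}J_\alpha(t)v^\alpha$. Then
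\[
\dot J_\alpha=(DZ(\bar z)-|\alpha|L)J_\alpha+R_\alpha,
\]
where $R_\alpha$ is a polynomial in the $J_\beta$ with $|\beta|<|\alpha|$. It has no terms of degree less than two, and its coefficients are analytic in $(c,y)$. By Lemma \ref{lem:avg}(i), $DZ(\chi(c),0)=\operatorname{diag}(-H(\chi(c)),0)$. For each $k$, the variables $y$ and $(J_\alpha)_{|\alpha|\le k}$ thus solve an analytic system with parameter $c$ and a sink at the origin. Its eigenvalues are integer combinations of $L$ and the $\mu_i$. Since the system is triangular, our solution enters the domain of Lemma \ref{lem:PD} after a constant time. That lemma and the remark after it show that its value at time $T$ lies in $K_j$.

\emph{Complex times.} Take the path with edges $\sqrt T$ and $T'=T-\sqrt T$. By Lemma \ref{lem:field}(ii), applied to $e^T$ and $e^{\mu_iT}$, there is a standard domain in $\tau_j$ on which
\begin{equation}\label{eq:re}
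\Re T\asymp\Re\tau_j,\qquad \Re(\mu_iT')=(\lim\mu_i+o(1))\Re T .
\end{equation}
The first edge has argument at most $\pi/4$ in modulus. As $U$ is small, $|y|$ decreases exponentially along it, down to $O(e^{-\eta\sqrt{|T|}})$. The linearized flow along it is bounded by $e^{C\sqrt{|T|}}=e^{o(\Re T)}$.

Along the second edge, the linear part of the equation for $y$ has a bounded forward flow, by \eqref{eq:re} and the diagonalization. Since $|T|e^{-\eta\sqrt{|T|}}\to0$, variation of constants keeps $y=O(e^{-\eta\sqrt{|T|}})$. The integral of $|DZ(\bar z)-DZ(\chi(c),0)|$ along this edge then tends to $0$. Using \eqref{eq:re} again, we find that $\bar z$ is $e^{L\Re T}$-stable.

\emph{Summation.} By Lemma \ref{lem:pert}, $P(v)=\Phi_T(\bar z(0)+e^{-6LT}v)$ is holomorphic and bounded for $v$ in the unit polydisc and $\tau_j$ in a standard domain. Its Taylor coefficients are therefore uniformly bounded, and we have seen that they lie in $K_j$. By induction, \eqref{eq:track}, and (S3), the vector
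\[
v=e^{6LT}\big(z_N(t)-\bar x(0),\ \epsilon\big)
\]
lies in $K^{n+1}$ and is $O(e^{-LT})$. Lemma \ref{lem:closure}(iii) gives $z_N(t+T)\in K^n$. By Lemma \ref{lem:field}(i), (ii), the estimates above hold on a standard domain in $\xi$, where also $v\to0$. By Lemma \ref{lem:pert}, the new piece of $z_N$ stays close to $\bar x$ and is $2e^{L\Re T}$-stable, hence $|\epsilon|^{-1}$-stable.

If instead $\bar x(T)\in W^u$, truncate the coordinates of $\bar x(T)$. This changes $\bar x(0)$ by less than any power of $e^{-T}$. The first two parts of the argument, in reversed time, show that $\bar z(0)$ and the Taylor coefficients of $\Phi_{-T}$ at $\bar z(T)$ lie in $K_j$, and that $\bar z$ is $e^{L\Re T}$-stable along the edges $T',\sqrt T$. Inverting a formal series over the field $K_j$ gives the coefficients of $\Phi_T$. The summation is unchanged.
\end{proof}

\subsection{Passing a saddle}\label{sec:pass}

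Let $t$ be reachable, and suppose that the gradient trajectory from $\lim x_\epsilon(t)$ tends to a saddle $p$. After a constant step, $t\ge1$ and $\lim x_\epsilon(t)$ is a point of $W^s$ as close to $p$ as we wish. Put $\theta_0=t$, and given a reachable time $\theta_i$, let
\[
\ell_i=-\log\big(|u(\theta_i)|+\epsilon\big).
\]
By Lemmas \ref{lem:step} and \ref{lem:closure}, $\ell_i$ lies in $K$ up to $O(1)$. We have $\ell_0\to\infty$. Whenever $\ell_i\to\infty$, there is a step of length $\ell_i/\kappa+O(1)$, where $\bar x(0)$ is obtained from $z_N(\theta_i)$ by setting $u=0$. This defines $\theta_{i+1}$. By \eqref{eq:box}, $|u|+\epsilon=O(e^{-6\ell_i/7})$ during this step, so $\ell_{i+1}\to\infty$. The construction can thus be repeated any finite number of times. On each $[t,\theta_i]$ we have $u\to0$ uniformly, and \eqref{eq:box} keeps $|x_\epsilon-p|<\rho_2/2$ for small $\epsilon$. There are two cases.

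\emph{Case 1: $\lim\ell_i/\xi<1$ for some $i$.} Then $\epsilon=o(|u(\theta_i)|)$, and from then on $\frac d{dt}|u|\ge a|u|$. For $j>i$, it follows from \eqref{eq:box} that
\[
\ell_j\le(1-a/\kappa)^{j-i}\ell_i+O(1),\qquad |y(\theta_j)|+\epsilon=O(e^{-a\ell_i/\kappa}).
\]
Fix $j$ so large that $|y(\theta_j)|+\epsilon=O(e^{-\kappa\ell_j/a})$. Let $\bar x(0)\in K^n\cap W^u$ be obtained from $z_N(\theta_j)$ by setting $y=0$. Its coordinate $u$ satisfies $|u|\asymp e^{-\ell_j}$.

Apply Lemma \ref{lem:PD} to the reversed gradient flow on $W^u$, then Lemma \ref{lem:exit}, and subtract a large constant from the resulting time. We obtain $T\in K$ such that $\bar x(T)\in K^n$ tends to a noncritical point of $W^u$ in the interior of $U$. Here $T\to\infty$ and $T\le\ell_j/a+O(1)$, so (S1)--(S3) hold after truncating $T$. By Gr\"onwall's lemma, $x_\epsilon$ stays within $o(1)$ of $\bar x$ during this step. Hence $t'=\theta_j+T$ is reachable, $x_\epsilon([t,t'])\subset U$, and $x_\epsilon(t')$ tends to a noncritical point of $W^u$.

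\emph{Case 2: $\lim\ell_i/\xi=1$ for all $i$.} Then $\theta_i-t\sim i\xi/\kappa$ for $i\ge1$, so for every $A>0$,
\begin{equation}\label{eq:flat}
|x_\epsilon-p|<\rho_2/2\quad\text{on }[t,t+A\xi]\quad\text{for all small }\epsilon>0 .
\end{equation}
We show next that the ball then never leaves.

\subsection{A ball that lingers is captured}\label{sec:flat}

\begin{lemma}\label{lem:flat}
If $t\ge1$ is reachable and \eqref{eq:flat} holds for every $A$, then $|x_\epsilon-p|<\rho_1/2$ on $[t,\infty)$ for all small $\epsilon>0$.
\end{lemma}
\begin{proof}
\emph{The approximations are exponentially close to their stable manifolds.} Apply Lemma \ref{lem:step} with one large $N_0>5m+1$. By Lemmas \ref{lem:avg}(ii) and \ref{lem:pert}, there is a single standard domain $\Omega$ such that, for all $N\ge N_0$ and all $\xi\in\Omega$ with $|\epsilon|<\delta/N$, the solution $z_N$ exists along the path and is $2|\epsilon|^{-m}$-stable. It stays within $o(1)$ of $z_{N_0}$, uniformly in $N$. Let $F_N(\xi)$ be the function $G$ of Lemma \ref{lem:G} for $X_N$, evaluated at $z_N(t)$. After shrinking $\Omega$, it is holomorphic on this set, with $|F_N|\le1$.

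For large real $\xi$, \eqref{eq:track} and \eqref{eq:flat} keep $z_N$ within $\rho_1$ of $p$ on $[t,t+N\xi/2L_0]$, provided that $N_0$ is large. Hence $F_N(\xi)=O(e^{-bN\xi})$ with $b=a/2L_0$. We apply Lemma \ref{lem:PL} to $\tau\mapsto F_N(\tau+\log(N/\delta))$, on a domain $\mathcal D\subset\Omega$ that does not depend on $N$. Choose $R$ such that $\psi\ge1$ for $\Re\tau\ge R$ and $|\Im\tau|\le2$. For large $\Re\xi$ we get
\begin{equation}\label{eq:expsmall}
|F_N(\xi)|\le e^{-bN}\le e^{-\eta|w|}\qquad\text{when }|\Im\xi|\le2\text{ and }N=\lfloor\delta e^{-R}|w|\rfloor .
\end{equation}

\emph{Continuation of the true solution.} Introduce the variable
\[
W=w\,\xi\log\xi .
\]
(A similar logarithmic correction occurs in the ``level $1^+$'' of difference equations \cite{Im}.) Since $d\log W/d\xi\to1$, the variable $\xi$ is a holomorphic function of $W$ on a half-plane $\Re W\ge R'$, and there $|\Im\xi|\le\pi/2$.

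Let $T$ be an edge of the path, or $T=1$. The germs $\log(\xi T)$ and $\log(\xi\sqrt{\log\xi}/T)$ lie in $K$ after an enlargement, tend to $+\infty$, and are $o(\xi)$. Lemma \ref{lem:field}(v), applied to their derivatives, shows that their imaginary parts have the sign of $\Im\xi$. For $\Im\xi\ge0$, this means that
\[
\Im\xi-\arg\xi\ \le\ \arg(wT)\ \le\ \arg W-\tfrac12\arg\log\xi .
\]
If $\Im\xi\le1$, then $|\arg(wT)|\le1+o(1)$. Otherwise $0\le\arg(wT)\le\pi/2-|\xi|^{-2}$. The case $\Im\xi\le0$ is symmetric. Thus, on the whole half-plane,
\[
\Re(wT)\ge\beta|T|\qquad\text{with }\beta=\eta|w|/|\xi|^2\to\infty .
\]

By \eqref{eq:s}, the solution to \eqref{eq:sys} along the path stays in $D(\rho)$ as long as $x\in Q_\rho$. Take $N$ as in \eqref{eq:expsmall}. By Lemma \ref{lem:avg}(iii), the curve $\pi_N(x,s)$ starts at $z_N(0)$ and solves the equation of $z_N$ up to $C2^{-N}$. Lemma \ref{lem:pert} keeps it within $e^{-\eta|w|}$ of $z_N$. Since $\pi_N=x+O(\epsilon)$, the true solution exists along the whole path. Its endpoint $(x(t),s(t))$ is holomorphic in $W$. For large $R'$ it satisfies $|x(t)-p|<\rho_2$ and $|s(t)|<\epsilon_0$. Let $F(W)$ be the function $G$ of Lemma \ref{lem:G} for \eqref{eq:sys}, evaluated at this endpoint. It is holomorphic, does not depend on $N$, and satisfies $|F|\le1$.

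\emph{The function $F$ vanishes.} Continue from $t$ in the real direction. The solution of $X_N$ from $z_N(t)-F_N$ stays within $\rho_1/2$ of $p$ forever. By \eqref{eq:expsmall}, the curve $\pi_N(x,s)$ starts within $e^{-\eta|w|}$ of it, and its defect is equally small. Gr\"onwall's lemma gives $|x-p|<\rho_1$ for a duration proportional to $|w|$. By Lemma \ref{lem:G}(ii),
\[
\log|F(W)|\le-\eta\,\frac{|W|}{\log|W|\,\log\log|W|},\qquad \Re W\ge R' .
\]
Consequently $\int_\R\log|F(R'+\mathrm i\theta)|\,(1+\theta^2)^{-1}d\theta=-\infty$. For a nonzero bounded holomorphic function on a half-plane, this integral is finite \cite[Chapter III]{Ko}. Hence every component of $F$ is zero. Lemma \ref{lem:G}(i), for real $\epsilon$, gives the conclusion.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start with $t_0=0$. Given a reachable time $t_j$, let $x^j$ be the gradient trajectory with $x^j(0)=\lim x_\epsilon(t_j)$. By \eqref{eq:s} and Gr\"onwall's lemma, $x_\epsilon(t_j+\cdot)\to x^j$ uniformly on bounded intervals. Thus $x^j$ stays in $Q$, and it tends to a critical point $p_j$ \cite{Loj}.

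Suppose that $p_j$ is a saddle and that Case 1 of Section \ref{sec:pass} occurs. Put $t_{j+1}=t'$. The trajectory $x^{j+1}$ is nonconstant and comes from a critical point in $U$, whose value is $f(p_j)$. By Lemma \ref{lem:length},
\begin{equation}\label{eq:gap}
\lim_{S\to\infty}\ \limsup_{\epsilon\searrow0}\int_{t_j+S}^{t_{j+1}-S}|\dot x_\epsilon|=0 .
\end{equation}
Hence $x^{j+1}(-\infty)=p_j$ and $f(p_{j+1})<f(p_j)$. An analytic function has finitely many critical values on $Q$, so this happens only finitely often.

We therefore reach a point $p_k$ that is a local minimum or a saddle in Case 2. At a local minimum, Lemma \ref{lem:length} shows that $x_\epsilon$ cannot leave a small neighborhood of $p_k$ after time $t_k+S$, for large $S$ and small $\epsilon$. At a saddle, the same follows from Lemma \ref{lem:flat}, since $\rho_1$ can be taken as small as we wish. In both cases $x_\epsilon(\infty)$ is a critical point with value $f(p_k)$. Lemma \ref{lem:length} then gives \eqref{eq:gap} for $j=k$, with $t_{k+1}=\infty$. Together with convergence on the bounded intervals around each $t_j$, these estimates prove \eqref{eq:main}. Finally, $t_j/\xi$ is a bounded element of $K$ after an enlargement, so it converges.
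\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arc}]
Repeat the proof with $s=0$, $X_N=-\nabla f$, and $z_N=x_\epsilon$. The initial point $\zeta(\epsilon)$ lies in $K^n$, and Lemma \ref{lem:length} holds with $E=f(x)-f(p)$. In Lemma \ref{lem:flat}, the function $F_N$ no longer depends on $N$. It is $O(e^{-\nu\xi})$ for all $\nu$, so it vanishes by Lemma \ref{lem:PL}. This proves the first claim. Applying it on both sides of each parameter in $[0,1]$ gives the second, by compactness.
\end{proof}

\section{An application of Theorem \ref{thm:main}}\label{sec:app}

Matrix factorization is the higher-dimensional version of the example of Josz and Li. It is not coercive, and its saddles come in manifolds along which the eigenvalues of the Hessian vary.

\begin{corollary}
Let $M\in\R^{m\times m}$ have distinct positive singular values, let $r\ge1$, and define $f(X,Y)=\frac12\|XY^\top-M\|_F^2$ for $X,Y\in\R^{m\times r}$. The conclusion of Theorem \ref{thm:main} holds for every initial position and velocity. For every $(X_0,Y_0)$, it also holds for the gradient trajectories starting at $\epsilon(X_0,Y_0)$. In particular, their limit points converge as the initialization vanishes.
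\end{corollary}
\begin{proof}
The gradient flow conserves $X^\top X-Y^\top Y$ and decreases $f$, and
\[
\|X^\top X\|_F^2+\|Y^\top Y\|_F^2=\|X^\top X-Y^\top Y\|_F^2+2\|XY^\top\|_F^2 .
\]
Gradient trajectories starting in a bounded set are thus uniformly bounded. The boundedness required in Theorem \ref{thm:main} follows from \cite[Theorem 1]{JL}. It remains to check that all critical points are Morse--Bott.

We may assume that $M=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. At a critical point, $R=M-XY^\top$ satisfies $RY=0$ and $R^\top X=0$. Singular value decompositions of $XY^\top$ and $R$ therefore combine into one of $M$. Hence there is an index set $I$ such that the rows of $X$ and $Y$ outside $I$ vanish, while the remaining blocks $A,B$ satisfy $AB^\top=M_I:=\operatorname{diag}(\sigma_i)_{i\in I}$. This equation defines a manifold, since $B$ has full row rank.

Perturb the blocks by $A',B'$, and the rows $j\notin I$ by vectors $a_j,b_j$. The quadratic part of $f$ is
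\[
\tfrac12\|A'B^\top+AB'^\top\|_F^2+\sum_{j\notin I}\Big(\tfrac12|Ba_j|^2+\tfrac12|Ab_j|^2-\sigma_j\langle a_j,b_j\rangle\Big).
\]
The kernel of the first term is the tangent space to the manifold. A vector in the kernel of the $j$th summand satisfies $B^\top Ba_j=\sigma_jb_j$ and $A^\top Ab_j=\sigma_ja_j$, whence $M_I^2Ba_j=\sigma_j^2Ba_j$. As the singular values are distinct, $Ba_j=0$, and then $a_j=b_j=0$.
\end{proof}

\end{document}
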